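# How the Brillouin peak merges with the density of states: exact high-density line shapes for Gaussian springs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When particles vibrate around random centers, the dynamic structure factor tends to the density of states at infinite momentum. We ask which line shapes it passes through. We answer exactly for scalar vibrations, Poisson centers and Gaussian springs, in the limit of high density $\rho$ and on the frequency scale of the main band of modes. The Brillouin peak collapses at a momentum $R\sim\sqrt{\log\rho}$. There the resolvent tends to $[a+\exp\int\log(z-x)g(x)\,dx]^{-1}$, where $a$ is the detuning and $g$ is the limiting, Gaussian, density of states. For all lower momenta bounded away from zero we find the weight and shape of the secondary peak. At fixed momentum it has weight $\rho^{-2+o(1)}$ and is wider than $g$. At momentum $R/2$ it becomes a step, the integral of $g$. At the collapse we also solve the self-consistent equation of Grigera, Martín-Mayor, Parisi and Verrocchio. All limits are limits of measures.

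---

Randomly placed particles joined by distance-dependent springs are the simplest off-lattice model for the vibrations of a glass [1–4]. Calculations and simulations agree on three features of its spectrum: a) At small momentum $p$ the dynamic structure factor (DSF) has a sharp Brillouin peak. b) At high density $\rho$ almost all modes lie in one band, located where the dispersion relation flattens, whose width in $\omega^2$ is of order $\sqrt\rho$. c) As $p$ grows the Brillouin peak runs into this band, and for $p\to\infty$ the normalized DSF becomes the density of states (DOS). On the basis of c), it was argued in [1,4] that a secondary peak of the DSF is a peak of the DOS seen at finite momentum.

The passage from a) to c) is difficult to compute. The expansion in $1/\rho$ does not apply inside the band [2]. The resummation of [1] does reach the band, and predicts a semicircular DOS. Later work corrected its low-frequency predictions [5] and added non-planar diagrams [6], but inside the band one still relies on self-consistent approximations and numerical diagonalization [7]. It has been observed that the DOS is, to leading order, the distribution of a diagonal element of the Hessian [8]. We know of no exact line shape for the DSF in this range.

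In this Letter we determine these line shapes as $\rho\to\infty$, for the Gaussian springs studied in [1]. The Fourier transform of a Gaussian falls so steeply that, seen from the band, the dispersion relation becomes a hard wall in momentum space. Near the wall the Hessian reduces to a Wiener–Hopf operator with a random symbol, which can be inverted exactly.

The inversion is classical. We use the algebraic form due to Spitzer and Baxter [9], and the analogous formulas for deterministic Toeplitz operators are in [10]. The map from the DOS to the line shape that results is the Markov–Krein transform [11]. Our contribution is the reduction of the vibrational problem to this form, and the asymptotics of the DSF on both sides of the wall.

Let $\eta$ be a Poisson process of density $\rho$ in $\mathbb R^d$, $d\ge2$. The Hessian is
$$M_{rr'}=\delta_{rr'}\sum_{r''}f(r-r'')-f(r-r'),\qquad f(r)=e^{-|r|^2/2}.$$
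Put $A=\int f^2$ and $\hat f(q)=\int f(r)e^{iq\cdot r}dr$, and measure frequencies by
$$x=\frac{\omega^2-\rho\hat f(0)}{\sqrt{\rho A}}.$$
The DSF of the infinite system is $S(p,\omega)\,d\omega=k_BT|p|^2\omega^{-2}\mu_p(dx)$. Here $\mu_p$ is the probability measure with
$$\int\omega^{2n}\,d\mu_p=\mathbb E\sum_r(M^n)_{0r}\,e^{ip\cdot r},\tag{1}$$
where $M$ is built on $\eta\cup\{0\}$. We shall see that these moments determine $\mu_p$. Its mean, the bare position of the Brillouin peak, is $-\kappa(p)$, with
$$\kappa(p)=\sqrt{\rho/A}\,\hat f(p)=e^{(R^2-|p|^2)/2},\qquad R^2=\log\big[(4\pi)^{d/2}\rho\big].\tag{2}$$
Limits are taken as $\rho\to\infty$, with $p=p(\rho)$ along the first axis $e_1$. Constants $c$ do not depend on $\rho\ge1$ or on $p$.

For $\operatorname{Im}z>0$ we write
$$G_m(z)=\int\frac{dm(x)}{z-x},\qquad W_m(z)=\exp\int\log(z-x)\,dm(x),$$
the second for probability measures only. Let $\mathcal N$ be the standard Gaussian law and $W=W_{\mathcal N}$. On the real axis $W=e^{\gamma+i\Theta}$, where
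$$\gamma(x)=\int\log|x-x'|\,d\mathcal N(x'),\qquad\Theta(x)=\pi\,\mathcal N\big((x,\infty)\big).$$
Finally, let $\xi(t)$ be the centered stationary Gaussian process on $\mathbb R$ with covariance $e^{-t^2/4}$. For $y>0$ define the random probability measure
$$m_y=\int\delta_{\xi(t)}\,\frac{y\,dt}{\pi(y^2+t^2)}.$$

We begin with the collapse of the Brillouin peak. Every sequence $p(\rho)$ has a subsequence in one of the following cases.

**Theorem 1.** *The following weak limits hold.*

*(i) If $\kappa(p)\to\infty$, then $\mu_p$, translated by $\kappa(p)$, tends to $\delta_0$.*

*(ii) If $|p|-R\to0$ and $\kappa(p)\to a\in[0,\infty)$, then $\mu_p\to\nu_a$, where*
$$G_{\nu_a}(z)=\frac1{a+W(z)},\qquad\frac{d\nu_a}{dx}=\frac1\pi\,\frac{e^\gamma\sin\Theta}{a^2+2ae^\gamma\cos\Theta+e^{2\gamma}}.\tag{3}$$

*(iii) If $|p|-R\to\ell\in(0,\infty)$, then $\mu_p\to\alpha_\ell$. This is the weakly continuous family determined by*
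$$\int_0^\infty2y\,e^{-2y\ell}\,G_{\alpha_\ell}(z)\,d\ell=\mathbb E\,\frac1{W_{m_y}(z)},\qquad y>0.\tag{4}$$

*(iv) If $|p|-R\to\infty$, then $\mu_p\to\mathcal N$.*

Since the DOS is the limit of $\mu_p$ as $|p|\to\infty$ [3], case (iv) says that the limiting DOS is Gaussian. We shall find that $\nu_a$ has variance $1/2$ for every $a$, and that $\alpha_\ell$ has variance $(1+\operatorname{erf}\ell)/2$. The collapse therefore has two stages. In a momentum window of width $1/R$ the line moves to the center of the band. It then doubles its variance over a window of width one.

To prove the theorem we rewrite $M$ in Fock space. The Wiener–Itô expansion identifies the square-integrable functions of $\eta$ with the boson Fock space $\mathcal F$ over $L^2(\mathbb R^d)$. Adding a point at $r$ acts as $1+\rho^{-1/2}b_r$, where $b_r$ is the annihilation operator. By the Mecke formula, $\sum_{r\in\eta}F_r(\eta\setminus r)$ corresponds to $\int(\rho+\sqrt\rho\,b_r^\dagger)F_r\,dr$ [12]. We need these facts only for finite expansions with bounded, continuous, integrable kernels. We write $\Omega$ for the vacuum and $\mathcal F_n$ for the states with at most $n$ bosons.

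Consider functions $U(r,\eta)$ of the position of one particle and the set of the others. Require that they acquire a factor $e^{ip\cdot r'}$ when everything is translated by $r'$. We identify $U$ with $U(0,\cdot)\in\mathcal F$, so the plane wave is $\Omega$. The Hessian acts by
$$(MU)(r)=\int dr'\,f(r-r')\,(\sqrt\rho+b^\dagger_{r'})\big[(\sqrt\rho+b_{r'})U(r)-(\sqrt\rho+b_r)U(r')\big].$$
The momentum $-i\nabla_r$ of the particle is $p+P$, where $P$ is the sum of the boson momenta (this fixes their sign). Expanding in $\sqrt\rho$, we find that $(M-\rho\hat f(0))/\sqrt{\rho A}$ becomes
$$H_p=-K+V,\qquad K=\kappa(p+P),\qquad V=\xi-C-C^*+(\rho A)^{-1/2}M_2.\tag{5}$$
Here $\xi=b^\dagger(h)+b(h)$, where in momentum space
$$h(k)=\frac{\hat f(k)}{\sqrt{(2\pi)^dA}}=\pi^{-d/4}e^{-|k|^2/2},\qquad\|h\|_2=1.$$
On the $n$-boson kernel $u(r;r_1,\dots,r_n)$ of $U(r)$, the other terms are
$$Cu=\frac1{\sqrt{(n+1)A}}\sum_{j=1}^{n+1}f(r-r_j)\,u\big(r_j;(r_i)_{i\ne j}\big),\qquad M_2=\sum_{j=1}^nf(r-r_j)(1-S_j),$$
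where $S_j$ exchanges $r$ and $r_j$.

Translation covariance makes $S_j$ unitary. Hence $\|C\|\le\sqrt{n+1}$ and $\|M_2\|\le2n$ on $\mathcal F_n$. The variable $r$ enters $Cu$ only through $f$, so a function of $p+P$ applied to $Cu$ just multiplies $\hat f$. On $\mathcal F_n$ this gives
$$\|(1+K)^{-1}C\|\le\varepsilon\sqrt{n+1},\qquad\varepsilon=\Big\|\frac h{1+\kappa}\Big\|_2\to0.\tag{6}$$

The operator $H_p$ changes the boson number by at most one, and at fixed $\rho$ its norm on $\mathcal F_n$ is $O(n+1)$. States with finitely many bosons are therefore analytic vectors. By Nelson's theorem [13], $H_p$ is essentially self-adjoint on them, as are the simpler operators below. The moments (1) are determinate, and $\mu_p$ is the spectral measure of $H_p$ in $\Omega$.

We record two consequences of (5). First,
$$(H_p+\kappa(p))\Omega=\xi\Omega-C\Omega=:v,\qquad v=h(q-p)-h(q),\tag{7}$$
where a one-boson state is written as a function of $q=p+k$. Second, for $\psi\in C_c(\mathbb R)$ and $u\in\mathcal F_n$,
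$$\|\psi(H_p)u\|\le c_{\psi,n}\|(1+K)^{-1}u\|,\tag{8}$$
because $u=(1+V-H_p)(1+K)^{-1}u$.

The first lemma lets us bound the number of bosons.

**Lemma 1.** *Let $X=D+Y$ be essentially self-adjoint on the states with finitely many bosons. Suppose that $D$ is symmetric, conserves the boson number and is bounded on each $\mathcal F_n$. Suppose that $Y$ changes this number by at most one and has norm at most $4\sqrt{n+1}$ on $\mathcal F_n$. Let $X^L$ be the compression of $X$ to $\mathcal F_L$. For $\phi\in C_0(\mathbb R)$ and fixed $n$, the norm of $\phi(X)-\phi(X^L)$ on $\mathcal F_n$ tends to zero as $L\to\infty$, uniformly in $X$.*

*Proof.* Iterate Duhamel's formula for $e^{itX}$ around $e^{itD}$. On $\mathcal F_n$, both the term and the remainder of order $j$ have norm at most $(4|t|)^j\sqrt{(n+j)!}/j!$, which is summable. The terms with $j\le L-n$ are the same for $X$ and $X^L$. This proves the claim for $e^{itx}$, locally uniformly in $t$. Superpositions of these functions over bounded ranges of $t$ approximate any $\phi\in C_0$ uniformly. ∎

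The exchange term $C$ is as large as $\xi$. It nevertheless drops out, because it sends the particle to small momenta, far from the band. Put $H_p^0=-K+\xi$.

**Lemma 2.** *For $\phi\in C_0(\mathbb R)$, the norm of $\phi(H_p)-\phi(H_p^0)$ on $\mathcal F_n$ tends to zero, uniformly in $p$.*

*Proof.* By Lemma 1 we may compress everything to $\mathcal F_L$, where $V$ and $\xi$ are uniformly bounded. Fix a non-real $z$. Since $1+K=(z-H_p)+(1+V-z)$, the operator $(z-H_p)^{-1}(1+K)$ is uniformly bounded. So is $(1+K)(z-H^0_p)^{-1}$. By the resolvent identity and (6), the two resolvents differ by at most
$$c\,\|(1+K)^{-1}(V-\xi)(1+K)^{-1}\|\le c\,(\varepsilon+\rho^{-1/2}).$$
The Stone–Weierstrass theorem extends this to all $\phi$. ∎

Now the wall appears. For $\ell\in[0,\infty]$ and $\delta\ge0$ define
$$\Pi_\ell=1\{P_1\ge-\ell\},\quad T_\ell=\Pi_\ell\,\xi\,\Pi_\ell,\qquad\Pi'_\delta=1\{P_1>\delta\},\quad T'_\delta=\Pi'_\delta\,\xi\,\Pi'_\delta.$$

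**Lemma 3.** *For $\phi\in C_0(\mathbb R)$ we have $\phi(H^0_p)\to\Pi\,\phi(T)\,\Pi$ strongly, where $(\Pi,T)$ equals*

- *$(\Pi_0,\ T_0-a|\Omega\rangle\langle\Omega|)$ in case (ii) of Theorem 1;*
- *$(\Pi_\ell,T_\ell)$ if $|p|-R\to\ell\in(0,\infty]$;*
- *$(\Pi'_\delta,T'_\delta)$ if $R-|p|\to\delta\in[0,\infty)$ and $\kappa(p)\to\infty$.*

*Proof.* For fixed $k$ we have $|p+k|-|p|\to k_1$. By (2), $\kappa(p+k)$ tends to $0$ if $k_1>\lim(R-|p|)$, and to $\infty$ if $k_1<\lim(R-|p|)$. On $\Omega^\perp$ the spectrum of $P_1$ is absolutely continuous, while $K\Omega=\kappa(p)\Omega$. Hence
$$(z+K)^{-1}\to\Pi\,\big(z+a|\Omega\rangle\langle\Omega|\big)^{-1}\Pi$$
strongly, with $a=0$ in the last two cases.

Compress to $\mathcal F_L$ and take $|\operatorname{Im}z|>\|\xi\|$. The series $\sum_j(z+K)^{-1}[\xi(z+K)^{-1}]^j$ for the resolvent converges uniformly in $\rho$, and each term converges strongly. The limit is $\Pi(z-T)^{-1}\Pi$. Stone–Weierstrass gives the claim on $\mathcal F_L$, and Lemma 1 removes the cutoff. ∎

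It remains to solve the limiting operators. Let $\alpha_\ell$ be the spectral measure of $T_\ell$ in $\Omega$. Let $\sigma_\delta$ be that of $T'_\delta$ in $\Pi'_\delta\xi\Omega$. Their moments of order $n$ are at most $2^n\sqrt{(n+1)!}$, so they are determinate. The moments are continuous in $\ell,\delta\ge0$, so both families are weakly continuous.

**Lemma 4.** *We have $G_{\alpha_0}=1/W$ and $G_{\sigma_0}=z-W$. Equation (4) holds, and*
$$\int_0^\infty2y\,e^{-2y\delta}\,G_{\sigma_\delta}(z)\,d\delta=z-\mathbb E\,W_{m_y}(z),\qquad y>0.\tag{9}$$

*Proof.* Regard $\mathcal F$ as the $L^2$ space of a white noise [14]. The states with finitely many bosons then form a commutative algebra with unit $\Omega$, and $\xi$ is multiplication by a standard Gaussian variable. The translations $e^{itP_1}$ are automorphisms, so momenta add under multiplication. The translates of $\xi$ have covariance $\int h^2e^{itk_1}dk=e^{-t^2/4}$, so they form the process $\xi(t)$.

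We work first with formal power series in $s=1/z$. Split
$$\log(1-s\xi)=L_-+L_0+L_+$$
according to the sign of $P_1$, so that $L_0=\mathbb E\log(1-s\xi)$. Put $F_+=e^{L_0+L_+}$ and $F_-=e^{L_-}$. Then $F_-F_+=1-s\xi$.

Let $\Pi$ be any of the projections above. Multiplication by $F_+^{\pm1}$ preserves its range, and multiplication by $F_-^{\pm1}$ preserves its kernel. Hence $\Pi(1-s\xi)F_+^{-1}\Pi F_-^{-1}=\Pi F_-\Pi F_-^{-1}=\Pi$, that is,
$$(1-s\Pi\xi\Pi)^{-1}\Pi=F_+^{-1}\,\Pi\,F_-^{-1}.$$
It follows that
$$\int\frac{d\alpha_\ell}{1-sx}=\mathbb E\big[F_+^{-1}\,\Pi_\ell F_-^{-1}\big],\qquad s^2\!\int\frac{d\sigma_\delta}{1-sx}=\mathbb E\big[F_-\,\Pi'_\delta F_+\big].\tag{10}$$
In the second identity we used $\Pi'_\delta\Omega=0$ to replace both outer factors $-s\xi$ by $F_-F_+$.

We have $\Pi_0F_-^{-1}=1$ and $\Pi_0'F_+=F_+-e^{L_0}$. So for $\ell=\delta=0$ the right sides of (10) are $e^{-L_0}$ and $1-e^{L_0}$.

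Next let $B_y=e^{-y|P_1|}$, which is the average of the translations against the Cauchy density defining $m_y$. It is symmetric for the bilinear form $\mathbb E[uu']$. By analytic continuation of $e^{itP_1}$, it is multiplicative on each of the algebras $\{P_1\ge0\}$ and $\{P_1\le0\}$. Therefore
$$\mathbb E\big[F_+^{\pm1}B_y^2F_-^{\pm1}\big]=\mathbb E\,e^{\pm B_y\log(1-s\xi)}=\mathbb E\exp\Big(\pm\!\int\log(1-sx)\,dm_y\Big).$$
On $\{P_1\le0\}$ we have $\int_0^\infty2ye^{-2y\ell}\Pi_\ell\,d\ell=B_y^2$. On $\{P_1\ge0\}$ we have $\int_0^\infty2ye^{-2y\delta}\Pi'_\delta\,d\delta=1-B_y^2$. Inserting these in (10) proves all the claims as identities between expansions in $1/z$.

To pass from expansions to functions we use the Hamburger–Nevanlinna theorem [15]. It concerns an analytic function on the upper half-plane with non-positive imaginary part and a real asymptotic expansion $\sum_nc_nz^{-n-1}$ along the imaginary axis. Such a function is the transform $G$ of a positive measure with moments $c_n$.

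If $m$ has all moments, then $W_m$ has argument in $(0,\pi)$ and $W_m(z)/z\to1$. Hence $\operatorname{Im}W_m\ge\operatorname{Im}z$, and the theorem applies to $1/W_m$ and to $z-\int x\,dm-W_m$. Take $m=\mathcal N$, or take $m=m_y$ and average, using $\mathbb E\int x\,dm_y=0$. The two sides of each claimed identity are then transforms of positive measures with the same moments, and these moments are determinate. ∎

*Proof of Theorem 1.* Lemmas 2–4 give (iii) and (iv). They also give (ii), because the rank-one term $-a|\Omega\rangle\langle\Omega|$ adds $a$ to $1/G_{\alpha_0}$. The density in (3) follows since $W$ extends continuously to the real axis with $\operatorname{Im}W>0$.

For (i), put $D=K-\kappa(p)$. For each fixed $\Lambda$, the set $\{q:|\kappa(q)-\kappa(p)|\le\Lambda\}$ lies in a spherical shell of vanishing thickness. Its mass under $h(q)^2dq$ and under $h(q-p)^2dq$ therefore tends to zero. Thus $\|(1+|D|)^{-1}v\|\to0$. Set $u=1_{\{|D|>1\}}D^{-1}v$. Then $u\to0$, and by (7)
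$$(H_p+\kappa(p))(\Omega+u)=1_{\{|D|\le1\}}v+Vu\to0.$$
This proves (i). ∎

The variances quoted after Theorem 1 are $\|\Pi_\ell\xi\Omega\|^2=(1+\operatorname{erf}\ell)/2$, with $\ell=0$ for $\nu_a$.

We turn to momenta below the collapse. The Brillouin peak now carries almost all the weight, and the secondary peak is the small remainder in the band. Put
$$\Delta=R-|p|,\qquad Z=\pi^{-1/2}(R/|p|)^{(d-1)/2}e^{-2R\Delta}.$$

**Theorem 2.** *Let $\kappa(p)\to\infty$. The following limits hold against continuous functions of compact support.*

*(i) If $\Delta\to\delta\in[0,\infty)$, then $\kappa(p)^2\mu_p\to\sigma_\delta$.*

*(ii) If $|p|\to y\in(0,\infty)$, then $(2|p|/Z)\,\mu_p$ tends to the measure with transform $z-\mathbb E\,W_{m_y}(z)$.*

*(iii) If $|p|\to\infty$, $\Delta\to\infty$ and $|p|/R\to\theta\in[0,1]$, then*
$$\frac{2|p|\Delta}{RZ}\,\mu_p(dx)\to\frac{2\theta(1-\theta)}{\sin2\pi\theta}\;e^{(1-2\theta)\gamma(x)}\sin\big[(1-2\theta)\Theta(x)\big]\,dx.\tag{11}$$
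*At $\theta=0,\frac12,1$ the right side is defined by continuity.*

Up to subsequences, this covers all momenta below the collapse that stay away from zero. In (ii) and (iii) the wave reaches the wall by emitting one boson of large momentum. The next lemma says that this boson takes no further part in the dynamics.

**Lemma 5.** *Let $w=w_\rho$ be one-boson states of bounded norm such that $\|w1_{\{|k|\le\Lambda\}}\|\to0$ for every $\Lambda$. For $u=\Omega$ or $u=\xi\Omega$, and $\phi\in C_0(\mathbb R)$,*
$$\langle b^\dagger(w)u,\,\phi(H_p)\,b^\dagger(w)u\rangle=\int|w(q)|^2\,\langle u,\phi(H^0_{|q|e_1})u\rangle\,dq+o(1).$$

*Proof.* By Lemma 2 we may replace $H_p$ by $H_p^0$. Replace $h$ by $h1_{\{|k|\le\Lambda\}}$ in $\xi$ and in $u$, and replace $w$ by $w1_{\{|k|>\Lambda\}}$. On $\mathcal F_L$ the change in $\xi$ tends to zero in norm as $\Lambda\to\infty$. By Lemma 1, the errors on both sides therefore vanish when $\rho\to\infty$ and then $\Lambda\to\infty$.

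After the replacement, bosons with $|k|>\Lambda$ are neither created nor destroyed. A state with exactly one such boson is a function of its momentum $k$, with values in the Fock space of the others. On these states $H_p^0$ acts at each $k$ as $H^0_{p+k}$, and $b^\dagger(w)u$ is the function $wu$. The two sides are now equal, by rotation invariance. ∎

*Proof of Theorem 2.* It suffices to test against $\phi=\psi^2$ with $\psi\in C_c$ real. Write $\|u\|_\phi=\|\psi(H_p)u\|$. Since $(x+\kappa(p))/\kappa(p)\to1$ uniformly on the support of $\phi$, Eq. (7) gives
$$\kappa(p)^2\mu_p(\phi)=(1+o(1))\,\|\xi\Omega-C\Omega\|_\phi^2.\tag{12}$$
By (6) and (8), $\|C\Omega\|_\phi\le c\varepsilon$. Lemmas 2 and 3 now prove (i).

For (ii) and (iii) we use the identity
$$\xi\Omega=h(q-p)=\kappa(p)\sqrt Z\;\kappa(q)w(q),\qquad w(q)=Z^{-1/2}\pi^{-d/4}e^{-R^2+p\cdot q}.$$
Since $h=\pi^{-d/4}e^{-R^2/2}\kappa$, we have $\varepsilon^2\le cR^de^{-R^2}$. Also $\kappa(p)^2Z\ge\pi^{-1/2}e^{-\Delta^2}$. Hence $\varepsilon^2/(\kappa(p)^2Z)\le cR^de^{-|p|R}$, which is smaller than any power of $1/R$. We can thus drop $C\Omega$ in (12), and replace $\mu_p(\phi)/Z$ by $\|\kappa w\|_\phi^2$.

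Write $|q|=R+t$, so that $\kappa(q)=e^{-Rt-t^2/2}$. Laplace's method gives
$$\int_{S^{d-1}}e^{\lambda n_1}dn=(2\pi/\lambda)^{(d-1)/2}e^\lambda\chi(\lambda),$$
where $\chi$ is bounded on $(0,\infty)$ and tends to $1$ at infinity. The image of $|w|^2dq$ under $q\mapsto t$ is therefore
$$J(t)\,e^{2|p|t}\,dt,\qquad J(t)=(1+t/R)^{(d-1)/2}\,\chi\big(2|p|(R+t)\big),\qquad t>-R.\tag{13}$$
Here $J\to1$ locally uniformly, and $J\le c(1+\max(t,0))^d$. This bound justifies the uses of dominated convergence below.

Let $w_-$ and $w_+$ be the parts of $w$ with $t<0$ and $t>0$. By (8) and (13),
$$\|\kappa w_-\|_\phi^2\le c\|w_-\|^2\le\frac c{|p|},\qquad\|\kappa w_+\|_\phi^2\le c\|\kappa w_+\|^2\le\frac c\Delta.\tag{14}$$
Each state to which we apply Lemma 5 will have bounded norm and be tight in $t$. Since $|k|\ge\Delta+t$ and $\Delta\to\infty$, the hypothesis of that lemma will hold. There are three cases.

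*Case $|p|/R\to0$.* Let $|p|\to y\in(0,\infty]$. The normalizing factor is asymptotic to $2|p|$, so $w_+$ is negligible by (14). Put $\tilde w=\sqrt{2|p|}\,w_-$. In the variable $\tau=-|p|t>0$ its limiting distribution is $2e^{-2\tau}d\tau$. At fixed $\tau$ we have $\kappa(q)\ge e^{\tau R/(2|p|)}\to\infty$. Hence $\|(1+K)^{-1}\tilde w\|\to0$.

Now write $K\tilde w=V\tilde w-H_p\tilde w$. By (8) for the function $x\psi(x)$, we have $\|H_p\tilde w\|_\phi\to0$. Most terms of $V\tilde w$ also vanish in this seminorm:

- The annihilation terms are bounded multiples of $\Omega$, and $\|\Omega\|_\phi\le c/\kappa(p)$.
- The exchange term satisfies $\|C\tilde w\|_\phi\le c\varepsilon$.
- The term with $M_2$ is $O(\rho^{-1/2})$.

Only $b^\dagger(h)\tilde w=b^\dagger(\tilde w)\xi\Omega$ remains. Lemmas 5 and 3 give
$$2|p|\,\|\kappa w\|_\phi^2\to\int_0^\infty2e^{-2\tau}\sigma_{\tau/y}(\phi)\,d\tau.$$
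For finite $y$ this is (ii), by (9). For $y=\infty$ the limit is $\sigma_0$. Its density is $\pi^{-1}e^\gamma\sin\Theta$, which is (11) at $\theta=0$.

*Case $\theta=1$.* The normalizing factor is asymptotic to $2\Delta$, so $w_-$ is negligible. In the variable $\tau=\Delta t$, the state $\sqrt{2\Delta}\,\kappa w_+$ has limiting distribution $2e^{-2\tau}d\tau$. At fixed $\tau>0$ we have $t\to0$ and $\kappa(q)\to0$. By Lemmas 5 and 3 the limit is $\nu_0$. Its density is $\pi^{-1}e^{-\gamma}\sin\Theta$, which is (11) at $\theta=1$.

*Case $0<\theta<1$.* Put $\tau=Rt$, so that $\kappa(q)\to e^{-\tau}$. By (8) and (13), the part of $\sqrt R\,\kappa w$ with $\tau<-\tau_0$ has squared seminorm at most $ce^{-\theta\tau_0}$ for large $\rho$. The remaining part has bounded norm and limiting distribution $e^{-2(1-\theta)\tau}d\tau$. Apply Lemmas 5 and 3, let $\tau_0\to\infty$, and put $a=e^{-\tau}$. We obtain
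$$R\,\|\kappa w\|_\phi^2\to\int_0^\infty a^{1-2\theta}\,\nu_a(\phi)\,da.$$
Insert (3), rescale $a$ by $e^\gamma$, and use the elementary integral
$$\frac1\pi\int_0^\infty\frac{a^\beta\sin\Theta\,da}{a^2+2a\cos\Theta+1}=\frac{\sin\beta\Theta}{\sin\beta\pi},\qquad|\beta|<1,\quad0<\Theta<\pi,$$
with $\beta=1-2\theta$. Since $2|p|\Delta/R^2\to2\theta(1-\theta)$, this proves (11). ∎

We can now say in what sense the secondary peak is an image of the DOS. At $|p|=\theta R$ with $0<\theta<1$, its weight is $\rho^{-2(1-\theta)+o(1)}$ and its shape is a nonlinear transform of the DOS. For $\theta>1/2$ the shape (11) vanishes at both ends, so it has a maximum. At $\theta=1/2$ it equals $\frac12\mathcal N((x,\infty))$. There the DSF displays the *integrated* DOS, and the limiting shape has no peak.

At fixed $|p|=y$ the weight is $\rho^{-2+o(1)}$, and the normalized shape has a strictly larger variance than the DOS. To see this, let $k,k'$ be independent centered Gaussian variables of variance $1/2$. The mass of $\sigma_\delta$ is $\mathbb P(k>\delta)$. Its second moment is
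$$\|\Pi_\delta'\xi\Pi_\delta'\xi\Omega\|^2=\mathbb P(k>\delta,\,k+k'>\delta)+\mathbb P(k>\delta,\,k'>\delta).$$
The second moment minus the mass is thus $\mathbb P(k>\delta,\,k'>\delta)-\mathbb P(k>\delta\ge k-k')$. Both events require $k,k'>0$. With $j=\min(k,k')$, they occur for $\delta\in(0,j)$ and $\delta\in(k-j,k)$ respectively. The decreasing weight $e^{-2y\delta}$ strictly favors the first interval whenever $k'<k$, which proves the claim.

The shape of the DOS reappears if one then lets $y\to0$. Since $P_1$ is a derivation, (10) gives
$$s^2\int_0^\infty\!d\delta\int\frac{d\sigma_\delta}{1-sx}=\mathbb E[F_-P_1F_+]=-s\,\mathbb E[\xi\,P_1L_+]=\frac{s^2}{2\sqrt\pi}\,\mathbb E\frac1{1-s\xi}.$$
In the last step we used that the one-boson part of $\log(1-s\xi)$ is $-s\,\mathbb E[(1-s\xi)^{-1}]\,\xi$, and that $\mathbb E\max(k,0)=1/(2\sqrt\pi)$. Hence $\int_0^\infty\sigma_\delta\,d\delta=\mathcal N/(2\sqrt\pi)$.

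Next we compare with the self-consistent equation of [1], in the form given in [4]. In our variables it reads
$$\frac1{G(p,z)}=z+\kappa(p)-\int\big[h(q-p)-h(q)\big]^2G(q,z)\,dq.\tag{15}$$
Let sc denote the semicircle law on $[-2,2]$.

**Theorem 3.** *Equation (15) has a unique measurable solution such that each $G(p,\cdot)$ is the transform of a probability measure. In case (iv) of Theorem 1 it tends to $G_{\rm sc}$. In case (ii) it tends to*
$$\frac1{a+W_{\rm sc}(z)},\qquad\text{where}\quad W_{\rm sc}=\frac{e^{G_{\rm sc}^2/2}}{G_{\rm sc}}.$$

*Proof.* The kernel in (15) has mass at most $2$. For $\operatorname{Im}z\ge2$, iteration of (15) is therefore a contraction of ratio $1/2$ on bounded functions with $\operatorname{Im}G\le0$. Start from $G=0$. The subsequent iterates are transforms of probability measures with mean $-\kappa(p)$ and variance at most $2$. By tightness their limit is also such a transform. Analytic continuation gives existence and uniqueness for all $z$, and it suffices to prove the limits for $\operatorname{Im}z\ge2$.

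Each iterate tends to zero wherever $\kappa(q)\to\infty$, and in particular at fixed $q$. So the terms of the kernel that contain $h(q)$ do not contribute in the limit. By induction and dominated convergence, each iterate has a limit when $|p|-R\to\ell\in(0,\infty]$. These limits are the iterates of
$$\frac1{Y(\ell)}=z-\int_0^\infty\varpi(\ell-j)\,Y(j)\,dj,\qquad\varpi(j)=\pi^{-1/2}e^{-j^2}.$$
The contraction is uniform in $\rho$, so $G$ converges to the solution $Y$. In the same way $Y(\ell)\to Y(\infty)=G_{\rm sc}$ as $\ell\to\infty$, and $1/G\to a+1/Y(0)$ in case (ii).

Differentiating the equation for $Y$ gives
$$\frac{Y'(\ell)}{Y(\ell)}=\int_0^\infty\varpi'(\ell-j)\,Y(\ell)Y(j)\,dj.$$
Integrate over $0<\ell<L$. The region $j<L$ contributes nothing, since $\varpi'$ is odd. As $L\to\infty$ the rest tends to $G_{\rm sc}^2\int_0^\infty j\,\varpi'(-j)\,dj=G_{\rm sc}^2/2$. Thus $1/Y(0)=e^{G_{\rm sc}^2/2}/G_{\rm sc}$. Since $z=G_{\rm sc}+1/G_{\rm sc}$, this function has logarithmic derivative $G_{\rm sc}$. It is asymptotic to $z$, so it equals $W_{\rm sc}$. ∎

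At the collapse, the self-consistent equation therefore obeys the exact relation between line shape and DOS, although its DOS is not the true one. For $a=0$ the error first appears in the fourth moment, which is $5/8$ instead of $7/8$.

Finally, the line shape (3) is not special to Gaussian springs. It depends on how fast $\hat f$ decays.

**Theorem 4.** *Let $f$ be any bounded, continuous, integrable radial function with $\hat f$ positive and nonincreasing. Suppose that $\sqrt{\rho/A}\,\hat f(p)\to a\in(0,\infty)$.*

*(i) If $\hat f(q+\delta)/\hat f(q)\to0$ as $q\to\infty$ for every $\delta>0$, then $\mu_p\to\nu_a$.*

*(ii) If this ratio tends to $1$ for every $\delta>0$, as for $f=e^{-|r|}$, then $\mu_p$ tends to the Gaussian law with mean $-a$ and variance $1$.*

*Proof.* Equations (5) and (6) and Lemmas 1 and 2 hold for such $f$, with a factor $\sup|f|$ in the bound on $M_2$. The hypothesis forces $|p|\to\infty$.

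In (i), monotonicity shows that $\kappa(p+k)$ tends to $0$ for $k_1>0$ and to $\infty$ for $k_1<0$. So the first case of Lemma 3 holds. The proof of $G_{\alpha_0}=1/W$ did not use the form of $h$. In (ii), $\kappa(p+k)\to a$ for every $k$, and the proof of Lemma 3 gives the limiting operator $\xi-a$. ∎

To summarize, for Poisson centers and Gaussian springs at high density we have found all the limiting shapes of the DSF in the main band, at momenta bounded away from zero. At the collapse and throughout the range $1\ll|p|$, $1\ll R-|p|$, they are explicit functions of the DOS alone. At fixed momentum, and at a finite distance from $R$, they also involve the spatial correlations of the local stiffness, through $m_y$.

Several questions remain. We have given no rates of convergence. The natural small parameter is $1/R$, and $R\approx1.95$ for $d=3$ and $\rho=1$, so we claim no numerical accuracy at the densities simulated in [1]. Our frequency scale does not resolve the width of the Brillouin peak below the collapse. Our limit also excludes the low-frequency Boson peak that [1] finds at low density.

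---

[1] T. S. Grigera, V. Martín-Mayor, G. Parisi and P. Verrocchio, Phys. Rev. Lett. **87**, 085502 (2001).

[2] M. Mézard, G. Parisi and A. Zee, Nucl. Phys. B **559**, 689 (1999).

[3] V. Martín-Mayor, M. Mézard, G. Parisi and P. Verrocchio, J. Chem. Phys. **114**, 8068 (2001).

[4] T. S. Grigera et al., J. Phys.: Condens. Matter **14**, 2167 (2002).

[5] C. Ganter and W. Schirmacher, arXiv:1003.2514; T. S. Grigera et al., arXiv:1011.2798.

[6] F. Vogel and M. Fuchs, Phys. Rev. Lett. **130**, 236101 (2023).

[7] P. Baumgärtel, F. Vogel and M. Fuchs, arXiv:2309.08028.

[8] S. Ciliberti et al., cond-mat/0403122.

[9] F. Spitzer, Trans. Amer. Math. Soc. **82**, 323 (1956); G. Baxter, Pacific J. Math. **10**, 731 (1960).

[10] M. Rosenblum, Pacific J. Math. **10**, 987 (1960); A. V. Sobolev and D. Yafaev, arXiv:1906.07075.

[11] S. Kerov, Amer. Math. Soc. Transl. Ser. 2 **181**, 35 (1998). The measure $\nu_0$ is also the law of the mean of a Dirichlet process with parameter $\mathcal N$: D. M. Cifarelli and E. Regazzini, Ann. Statist. **18**, 429 (1990).

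[12] G. Last and M. D. Penrose, Probab. Theory Relat. Fields **150**, 663 (2011).

[13] M. Reed and B. Simon, *Methods of Modern Mathematical Physics II*, Academic Press (1975), Theorem X.39.

[14] S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press (1997).

[15] N. I. Akhiezer, *The Classical Moment Problem*, Oliver and Boyd (1965), Theorem 3.2.1.
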